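\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{How Often is a Nearest-Neighbour Learner Wrong on an Individual Sequence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x$ be an arbitrary sequence over a finite alphabet. A learner guesses each letter by finding the longest suffix of the past that has occurred before and taking a vote among the letters that followed it. This is the nearest-neighbour rule for sequences. For independent data, Cover and Hart bounded the error of the nearest-neighbour rule by twice the Bayes error. We determine what remains of this guarantee when nothing is assumed about $x$. Let $\pi$ be the best error rate and $\rho$ the best compression rate that Markov models achieve on $x$. We prove that the learner's error rate is at most $\rho+2\pi$. The coefficient of $\rho$ is optimal and the term in $\pi$ cannot be dropped. The worst error rate over binary sequences with $\pi\le\eta$ is $\eta\log_2(1/\eta)+O(\eta)$. With $\kappa$ neighbours it has the same order, uniformly in $\kappa$. The vote is essential: the rule of Ehrenfeucht and Mycielski, which follows the most recent match, can be wrong on a third of a sequence that has $\pi=\rho=0$.
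\end{abstract}

\maketitle

\section{Overview}

Let $x=x_1x_2\cdots$ be a sequence over a finite alphabet $\Sigma$. No probability law is assumed. Write $x[i,j]=x_i\cdots x_j$, which is empty if $j<i$. A word $w$ \emph{occurs at} $i$ if $x[i,i+|w|-1]=w$. Position $i$ is \emph{preceded by} $a$ if $i\ge2$ and $x_{i-1}=a$. Logarithms are to base $2$, and $h$ is the binary entropy function.

A learner who must guess $x_t$ may regard each position $s<t$ as an example with instance $x[1,s-1]$ and label $x_s$. The \emph{similarity} of $s$ to $t$ is the length of the longest common suffix of $x[1,s-1]$ and $x[1,t-1]$. We study three nearest-neighbour learners.

The \emph{longest-match learner} takes as \emph{voters} the positions $s<t$ of largest similarity. Voter $s$ votes for $x_s$, and a voting rule turns the votes into a guess. For instance, after $001001101$ the longest repeated suffix is $01$. The voters are positions $4$ and $7$, and they vote for $0$ and $1$.

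The \emph{subsampled learner} with parameter $0<\theta\le1$ first keeps each $s<t$ independently with probability $\theta$, afresh at every time $t$. Its voters are the kept positions of largest similarity. If none is kept, it guesses arbitrarily. The case $\theta=1$ is the longest-match learner.

The \emph{$\kappa$-neighbour learner} ranks the positions $s<t$ by decreasing similarity, with ties in uniformly random order. It guesses a most frequent label among the first $\kappa$. For $t\le\kappa$ it guesses arbitrarily.

For any learner, let $M_n$ be its expected number of mistakes on $x[1,n]$, where the expectation is over its own randomization. Its \emph{error rate} is $\err(x)=\limsup_n M_n/n$.

\emph{Prediction problem}: Suppose that some Markov predictor, chosen with hindsight, is wrong on only a fraction $\eta$ of $x$. How large can the error rate of a nearest-neighbour learner be? In particular, must it tend to zero with $\eta$?

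\section{Introduction}

For independent, identically distributed examples with two labels and Bayes error $\eta$, the limiting error of the nearest-neighbour rule is at most $2\eta(1-\eta)$ \cite{CH}. With a growing number of neighbours it tends to $\eta$ \cite{Stone}. Extensions to dependent instances keep a stochastic assumption, on the labels \cite{KP} or on the instances \cite{DS}. For unrelated instances some assumption is necessary. If the $j$th query shares exactly its last $j$ letters with one mislabelled example, then that example is the nearest neighbour of every query. The instances supplied by a sequence overlap, and we show that this overlap can replace the stochastic assumption.

Ehrenfeucht and Mycielski \cite{EM} proposed the longest-match learner that follows its most recent voter, and defined the sequence on which it is always wrong. Kieffer and Szpankowski \cite{KS} bounded the letter frequencies of that one sequence. Jacquet, Szpankowski and Apostol \cite{JSA} proved that a vote over a shortened match is asymptotically optimal for mixing sources. Matches of unbounded length are also the basis of PPM* \cite{CT} and of the $\infty$-gram language model \cite{Liu}.

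On individual sequences, predictors designed for the purpose attain the best Markov error rate \cite{FMG,ZM}. We know of no earlier bound for the nearest-neighbour learners. The closest result is a static one, due to M\"akinen and Navarro \cite{MN}. If all positions are sorted by context, then the number of label changes between adjacent positions is at most the total empirical entropy of order $k$ plus $|\Sigma|^k$. There each position has two neighbours, whereas in the online problem one position may mislead any number of later ones.

We now define the benchmarks. Fix $n>k\ge0$ and call $x[t-k,t-1]$ the \emph{context} of $t$, for $k<t\le n$. Let $D_k\le|\Sigma|^k$ be the number of distinct contexts. Put
\begin{align*}
L_k&=\min_{d:\Sigma^k\to\Sigma}\#\{k<t\le n:\ d(x[t-k,t-1])\ne x_t\},\\
H_k&=\min_Q\sum_{t=k+1}^n\log\frac1{Q(x_t\mid x[t-k,t-1])},
\end{align*}
where $Q$ ranges over the Markov transition laws of order $k$. Let $m(u)$ count the occurrences of $u$ at positions $1,\ldots,n-k$. The best $Q$ is the empirical one, so
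\begin{equation}\label{eq:H}
H_k=\sum_{|\gamma|=k}m(\gamma)\log m(\gamma)-\sum_{|u|=k+1}m(u)\log m(u).
\end{equation}
Neither $L_k$ nor $H_k$ increases with $k$. Define
\[
\pi(x)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{L_k}n,\qquad
\rho(x)=\lim_{k\to\infty}\limsup_{n\to\infty}\frac{H_k}n .
\]
These are the finite-state predictability of \cite{FMG} and the finite-state compressibility of \cite{ZL}, the latter in bits per letter. A distribution with largest probability $p$ has entropy at least $2(1-p)$, so $2\pi\le\rho$. For binary sequences, the concavity of $h$ gives $\rho\le h(\pi)$.

Next we specify the vote. A randomized rule that depends only on the vote counts is \emph{fair} if, whenever a letter $b$ has $c$ of the $N\ge1$ votes,
\begin{equation}\label{eq:fair}
\mathbb P(\text{the guess is not }b)\le\log\frac{N+1}{c+1}.
\end{equation}
In particular, a fair rule follows a unanimous vote.

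The two usual rules are fair. The \emph{sampling rule} follows a uniformly random voter, and
\[
1-\frac cN\le\sum_{j=c+1}^N\frac1j\le\sum_{j=c+1}^N\log\Bigl(1+\frac1j\Bigr)=\log\frac{N+1}{c+1}.
\]
The \emph{plurality rule} picks uniformly among the letters with the most votes. If $b$ is not one of these, then $N\ge2c+1$ and the right side of \eqref{eq:fair} is at least $1$. If $b$ is one of $j$ such letters, then $N\ge jc$ and $c\ge1$, so the right side is at least $\log\frac{j+1}2\ge1-\frac1j$.

\emph{Problem setting}: The sequence $x$ is fixed and arbitrary. The learner sees $x_t$ after guessing it, and is told nothing about $k$ or about the Markov models with which it is compared.

Our main result is the following inequality.

\begin{thm}\label{Th1}
For every sequence, all $n>k\ge0$ and all $0<\theta\le1$, the subsampled learner with a fair voting rule satisfies
\begin{equation}\label{eq:main}
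M_n\le H_k+2L_k+\frac{D_k}\theta+k+\log(en).
\end{equation}
Hence this learner, and in particular the longest-match learner, has
\[
\err(x)\le\rho(x)+2\pi(x)\le2\rho(x).
\]
The $\kappa$-neighbour learner satisfies
\[
M_n\le\kappa+2e\bigl(H_k+2L_k+\kappa D_k+k+\log(en)\bigr),
\]
and so has $\err(x)\le2e\,(\rho(x)+2\pi(x))$.
\end{thm}

The next theorem shows that both terms are needed.

\begin{thm}\label{Th2}
\emph{(a)} For every $0<\eta\le1/32$ there is a binary sequence with $\pi(x)\le\eta$ and $\rho(x)\le\eta\log(1/\eta)$ on which every longest-match learner that follows unanimous votes has
\[
\err(x)\ge\eta\log(1/\eta)-4\eta .
\]
On the same sequence, for every $\kappa$, the error rate of the $\kappa$-neighbour learner is at least half of this bound.

\emph{(b)} There is a binary sequence on which every longest-match learner that follows unanimous votes has $\err(x)>\rho(x)$.
\end{thm}

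Some condition on the voting rule is also needed.

\begin{thm}\label{Th3}
There is a binary sequence in which the letter $1$ has frequency zero, so that $\pi(x)=\rho(x)=0$, and on which the longest-match learner that follows its most recent voter has $\err(x)\ge1/3$. There is also such a sequence for the learner that follows its earliest voter.
\end{thm}

A few remarks on these statements are in order.
\begin{enumerate}
\item We have $h(\eta)\le\eta\log(e/\eta)$. So for the longest-match learner with any fair rule, and for $\eta\le1/32$, Theorems \ref{Th1} and \ref{Th2} give
\[
\Bigl|\sup\{\err(x):x\text{ binary},\ \pi(x)\le\eta\}-\eta\log\frac1\eta\Bigr|\le4\eta .
\]
This answers the prediction problem with the exact leading constant. It also follows from Theorem \ref{Th2}(a) that no bound $\err\le c\rho+K\pi$ holds with $c<1$, whatever the value of $K$.
\item For the $\kappa$-neighbour learner the same supremum is $\Theta(\eta\log(1/\eta))$, with constants independent of $\kappa$. In contrast with the stochastic case, adding neighbours does not bring the error near $\eta$.
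\item The bound \eqref{eq:main} holds for all orders $k$ at once, and its constants do not depend on the alphabet.
\item We do not determine the best coefficient of $\pi$, which is positive and at most $2$, or the leading constant for $\kappa\ge2$. The binary bound $h(\pi)+2\pi$ is informative only for $\pi$ below about $0.17$.
\end{enumerate}

\section{Proof of Theorem \ref{Th1}}

Fix $n$, $k$ and a predictor $d$ that attains $L_k$. Call each of the $L_k$ times at which $d$ is wrong a \emph{miss}. All occurrences in this section lie inside $x[1,n]$.

We shall charge some of the learner's mistakes to misses, in the manner of the heavy and light edges of Sleator and Tarjan \cite{ST}. The others are charged to the information in the letter just to the \emph{left} of the match. On a first reading one may take $\theta=1$, in which case the set $Z$ below contains every position.

First consider the times $t$ at which no kept position has similarity at least $k$. If $t>k$ is the $j$th time with its context, this event has probability at most $(1-\theta)^{j-1}$. The expected number of such times is therefore at most
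\begin{equation}\label{eq:short}
k+D_k/\theta .
\end{equation}

To treat the other times together, we replace the learner's separate samples by one sample of starting positions. Let $Z$ contain each of $1,\ldots,n+1$ independently with probability $\theta$. A \emph{window} is a pair $(l,t)$ with $2\le l\le t\le n+1$. Its \emph{word} is $w=x[l,t-1]$, its \emph{left letter} is $a=x_{l-1}$, and its set of voters is
\[
V(l,t)=\{i\in Z:\ i<l,\ w\text{ occurs at }i\}.
\]
Voter $i$ votes for $x_{i+|w|}$. The window is \emph{active} if $l\in Z$, the set $V(l,t)$ is nonempty, and no member of $V(l,t)$ is preceded by $a$. In that case $l$ is the least element of $Z$ for which $aw$ occurs at $l-1$. Hence
\begin{equation}\label{eq:unique}
\text{an active window is determined by the word }aw.
\end{equation}
For an active window with $t\le n$, let $\lambda(l,t)$ be the probability that the voting rule, applied to these votes, does not return $x_t$.

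The positions $s<t$ of similarity at least $|w|$ are exactly the positions $i+|w|$ with $i<l$ and $w$ occurring at $i$. The similarity exceeds $|w|$ exactly when $i$ is preceded by $a$. The event $l\in Z$ is independent of $V(l,t)$. Thus the probability that $(l,t)$ is active with given vote counts equals $\theta$ times the probability that the learner's voters at time $t$ have similarity $|w|$ and those vote counts. For a fixed $t$, the latter events are disjoint for different values of $|w|$. Therefore
\begin{equation}\label{eq:one}
\sum_l\mathbb P\bigl((l,t)\text{ is active}\bigr)\le\theta\qquad(t\le n+1).
\end{equation}
Call a window \emph{long} if $t\le n$ and $|w|\ge k$. The same correspondence and \eqref{eq:short} give
\begin{equation}\label{eq:reduce}
M_n\le k+\frac{D_k}\theta+\frac1\theta\,\mathbb E\sum_{(l,t)\text{ long and active}}\lambda(l,t).
\end{equation}

We divide the long active windows into three kinds.
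\begin{itemize}
\item The window is \emph{missed} if $t$ is a miss.
\item It is \emph{revisited} if $t$ is not a miss and there is a letter $b\ne x_t$ such that some voter votes for $b$ and $awb$ occurs at $l'-1$ for some $l'\in Z$.
\item Otherwise it is \emph{final}.
\end{itemize}
For the first two kinds we use only $\lambda\le1$. By \eqref{eq:one}, the expected number of missed windows is at most $\theta L_k$.

\begin{lem}\label{lem:rev}
The expected number of revisited windows is at most $\theta L_k$.
\end{lem}

\begin{proof}
Let $(l,t)$ be revisited. Choose $b$ as in the definition, a voter $i$ for $b$, and the least $l'\in Z$ such that $awb$ occurs at $l'-1$. We cannot have $l'<l$, because no voter is preceded by $a$. We cannot have $l'=l$, because $b\ne x_t$. So $i<l<l'$.

Let $s=l'+|w|$ be the position of this letter $b$. The window $(l',s+1)$ has word $wb$ and left letter $a$. It has the voter $i$, and by the minimality of $l'$ none of its voters is preceded by $a$. So it is active. Since $|w|\ge k$, the times $s$ and $t$ have the same context. On this context $d$ predicts $x_t\ne b$, so $s$ is a miss.

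The window $(l',s+1)$ determines $aw$, and by \eqref{eq:unique} it determines $(l,t)$. The revisited windows thus map injectively into the active windows $(l',s+1)$ for which $s$ is a miss. Now apply \eqref{eq:one} to each of the $L_k$ values of $s+1$.
\end{proof}

For a word $\gamma$ of length $k$, let $z(\gamma)$ be the number of $i\in Z$ with $i\le n-k$ at which $\gamma$ occurs. Let $z(a,\gamma)$ be the number of these that are preceded by $a$. Put $f(u,v)=u\log(v/u)$, with $f(0,v)=0$.

\begin{lem}\label{lem:final}
For every value of $Z$,
\[
\sum_{(l,t)\text{ final}}\lambda(l,t)\le\sum_{a,\gamma}f\bigl(z(a,\gamma),z(\gamma)\bigr).
\]
\end{lem}

\begin{proof}
Call a voter of $(l,t)$ \emph{wrong} if its vote is not $x_t$. We first show that, for each letter $a$, a position $i$ is a wrong voter in at most one final window with left letter $a$.

Suppose that there are two such windows, $(l,t)$ and $(l',t')$, with words $w$ and $w'$. By \eqref{eq:unique} the words differ. Both occur at $i$, so we may assume that $w$ is a proper prefix of $w'$. If $b$ is the vote of $i$ in $(l,t)$, then $wb$ is a prefix of $w'$. Hence $awb$ occurs at $l'-1$, and $l'\in Z$. This makes $(l,t)$ revisited, a contradiction.

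Now fix $l$. Let $(l,t_1),\ldots,(l,t_r)$ be the final windows that start at $l$, with $t_1<\cdots<t_r$. Let $(l,t_j)$ have $d_j$ wrong voters and $c_j$ correct ones. Put $R_j=d_j+\cdots+d_r$ and $R_{r+1}=0$. Every voter of a later window in this list is a correct voter of $(l,t_j)$. So the sets of wrong voters are disjoint, and $c_j\ge R_{j+1}$. By \eqref{eq:fair},
\[
\lambda(l,t_j)\le\log\Bigl(1+\frac{d_j}{1+c_j}\Bigr)\le\log\frac{1+R_j}{1+R_{j+1}}.
\]
The sum over $j$ telescopes to $\log(1+C_l)$, where $C_l=R_1$. If no final window starts at $l$, then $C_l=0$.

Every $l$ that starts a final window is counted by exactly one $z(a,\gamma)$. Its wrong voters are counted by $z(\gamma)$ and not by $z(a,\gamma)$. By the first part of the proof, the sum of $C_l$ over the positions counted by $z(a,\gamma)$ is at most $z(\gamma)-z(a,\gamma)$. By the concavity of the logarithm, these positions contribute at most
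\[
z(a,\gamma)\log\Bigl(1+\frac{z(\gamma)-z(a,\gamma)}{z(a,\gamma)}\Bigr)=f\bigl(z(a,\gamma),z(\gamma)\bigr).
\]
Summing over $a$ and $\gamma$ proves the lemma.
\end{proof}

The right side of Lemma \ref{lem:final} is an empirical entropy of the sequence read backwards. We now compare it with $H_k$. Let $m'(u)$ count the occurrences of a word $u$ of length $k+1$ at positions $1,\ldots,n-k-1$. Then $\mathbb Ez(a,\gamma)=\theta m'(a\gamma)$ and $\mathbb Ez(\gamma)=\theta m(\gamma)$. The function $f$ is jointly concave and homogeneous of degree one, and $\sum_am'(a\gamma)\le m(\gamma)$. Jensen's inequality gives
\begin{align*}
\frac1\theta\,\mathbb E\sum_{(l,t)\text{ final}}\lambda(l,t)
&\le\sum_{a,\gamma}m'(a\gamma)\log\frac{m(\gamma)}{m'(a\gamma)}\\
&\le\sum_\gamma m(\gamma)\log m(\gamma)-\sum_um'(u)\log m'(u).
\end{align*}
The counts $m'(u)$ and $m(u)$ agree except for $u=x[n-k,n]$, where they differ by one. For integers $1\le y\le n$ we have $y\log y-(y-1)\log(y-1)\le\log(en)$. By \eqref{eq:H}, the last expression is therefore at most $H_k+\log(en)$. Inserting the bounds for the three kinds of windows into \eqref{eq:reduce} proves \eqref{eq:main}.

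It remains to treat the $\kappa$-neighbour learner. We use the description of subsampling as a geometric weighting of neighbours, which is familiar from bagging \cite{HS}. Fix $t>\kappa$. Let $p_j$ be the probability that the $j$th position in the random ranking has a label other than $x_t$. The learner can err only if at least half of the first $\kappa$ labels are wrong. So its probability of error is at most $(2/\kappa)\sum_{j\le\kappa}p_j$.

The subsampled learner with the sampling rule is equivalent to following the first kept position in the same ranking. For $\theta=1/\kappa$, its probability of error is thus at least
\[
\sum_{j\le\kappa}\theta(1-\theta)^{j-1}p_j\ge\frac1{e\kappa}\sum_{j\le\kappa}p_j .
\]
Summing over $t>\kappa$ and applying \eqref{eq:main} gives the stated bound on $M_n$. The bounds on the error rates follow on dividing by $n$, letting $n\to\infty$, and then letting $k\to\infty$. Theorem \ref{Th1} is proved.

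\section{Proof of Theorem \ref{Th2}}

Both parts rest on one construction, which turns a finite list of examples into a sequence. Let $G\ge2$. Let $\alpha_0,\ldots,\alpha_{G-1}$ be distinct binary words of one length, and let $\beta_0,\ldots,\beta_{G-1}$ be distinct binary words of one length. Suppose that none of these words contains more than $r$ consecutive ones.

To each $a'<a$ attach the pair $(p,q)$, where $p$ is the length of the longest common suffix of $\alpha_a$ and $\alpha_{a'}$, and $q$ is the length of the longest common prefix of $\beta_a$ and $\beta_{a'}$. The distinct pairs that are maximal in the coordinatewise order, as $a'$ varies, are the \emph{corners} of $a$. Different corners of $a$ have different values of $q$. Let $\mu$ be the average number of corners of $0,\ldots,G-1$. Define the \emph{blocks}
\[
c_a=\beta_a\,0\,\alpha_a\,0\,1^{r+1}\,0,
\]
and let $B$ be their common length.

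The sequence $x$ counts in base $G$, as Champernowne's sequence \cite{Cha} does, with the blocks as digits. It consists of \emph{segments} $j=2,3,\ldots$. Choose integers $1\le\kappa_j\le j$ so that every positive integer is chosen infinitely often. In segment $j$ put $J=j^2$. The \emph{record} with digits $a_1,\ldots,a_J$ is
\[
c_{a_1}\cdots c_{a_J}\,1^{r+j}\,0,
\]
and its last $r+j+1$ letters form its \emph{separator}. List the $G^J$ records in the lexicographic order of their digits. Split the list into \emph{groups} of $G^j$ records that share their first $J-j$ digits. Segment $j$ is obtained by writing the groups in order, each $\kappa_j$ times in succession.

\begin{lem}\label{lem:count}
This sequence has $\rho(x)\le(\log G)/B$. Every longest-match learner that follows unanimous votes has $\err(x)\ge\mu/B$. For every $\kappa$, the $\kappa$-neighbour learner has $\err(x)\ge\mu/(2B)$.
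\end{lem}

\begin{proof}
Every block and every separator ends with $1^{r+1}0$, and this word ends nowhere else. So at any position $t>2B$ inside a block, the preceding $2B$ letters reveal the part of the block that has been read. A Markov law of order $2B$ can therefore predict each block as if its digit were uniform, at a cost of $\log G$ bits. Mix this law with the uniform law, giving the latter weight $\delta>0$, so that every letter has bounded cost. The separators have density zero. Letting $\delta\to0$ gives $\rho(x)\le(\log G)/B$.

Now take a record $(a_1,\ldots,a_J)$ of segment $j$ that is not the last in its group. Suppose that it lies in copy $\nu+1$ of the group, where $0\le\nu<\kappa_j$. The next record has the same first $J-j$ digits. Fix $i\le J-j$ and put $a=a_i$. The word
\[
u=0\,1^{r+1}\,0\;c_{a_{i+1}}\cdots c_{a_J}\;1^{r+j}\,0\;c_{a_1}\cdots c_{a_{i-1}}
\]
straddles the two records, with $\alpha_a$ on its left and $\beta_a$ on its right.

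Consider any occurrence of $u$ in $x$. Its run of exactly $r+j$ ones must belong to a separator of segment $j$. The record that ends there has last digits $a_{i+1},\ldots,a_J$, so it is not the last in its group. It therefore shares its first $i$ digits with the following record, which begins with $a_1,\ldots,a_{i-1}$. Its digits are thus
\[
(a_1,\ldots,a_{i-1},a',a_{i+1},\ldots,a_J)
\]
for some $a'$, and the occurrence extends to $\alpha_{a'}u\beta_{a'}$. Before our occurrence there are $\kappa_j$ occurrences for each $a'<a$, there are $\nu$ with $a'=a$, and there are no others.

Let $(p,q)$ be a corner of $a$. Let $t$ be the position of letter $q+1$ of the word $\beta_a$ that follows our occurrence. By the maximality of $(p,q)$, the positions $s<t$ of similarity at least $p+|u|+q$ are of two kinds.
\begin{itemize}
\item There are $\nu$ positions with $a'=a$. They have larger similarity and the correct label.
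\item There are at least $\kappa_j$ positions from the digits $a'<a$ whose pair is $(p,q)$. They have similarity exactly $p+|u|+q$ and the wrong label.
\end{itemize}
If $\kappa_j=1$, then $\nu=0$ and the voters of the longest-match learner are unanimously wrong at time $t$. If $\kappa_j=\kappa$ and $\nu<\kappa/2$, then a strict majority of the $\kappa$ nearest neighbours is wrong. This covers at least half of the values of $\nu$.

Different records, indices $i$ and corners give different times $t$. Hence each value of $\nu$ provides $(1-G^{-j})G^J(J-j)\mu$ such times. The segment has length $\kappa_jG^J(JB+r+j+1)$, and the total length of the earlier segments is negligible in comparison. Letting $j\to\infty$ along $\kappa_j=1$, or along $\kappa_j=\kappa$, gives the two lower bounds.
\end{proof}

\emph{Part} (a). The list is an instance of the bit-reversal pattern that Wilber \cite{Wil} used for search trees. Put
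\[
B=\lceil1/\eta\rceil\ge32,\qquad r=\lfloor\log B\rfloor-1\ge4,\qquad G=2^r.
\]
Then $2r+4\le G\le B/2$, so $B-2r-4\ge G$. Let $\alpha_a$ be the $r$-bit binary expansion of $a$, with the least significant bit last. Let $\beta_a$ be $0^a1$, padded on the right with zeros to length $B-2r-4$. The blocks then have length $B$.

For $a'<a$, the pair is $(p,a')$, where $2^p$ is the largest power of two that divides $a-a'$. The corners of $a$ are therefore the pairs $(p,a-2^p)$ with $2^p\le a$. Thus
\[
\mu=\sum_{p=0}^{r-1}(1-2^{p-r})>r-1\ge\log B-3,
\]
and
\[
\frac\mu B\ge\eta(1-\eta)\Bigl(\log\frac1\eta-3\Bigr)\ge\eta\log\frac1\eta-4\eta .
\]
Lemma \ref{lem:count} now gives the stated error rates. It also gives $\rho(x)\le(\log B)/B\le\eta\log(1/\eta)$.

Finally, a Markov predictor of order $2B$ can guess $0$ until the first $1$ of the current block appears. That letter reveals $a$, and with it the rest of the block. This predictor is wrong once per block, and the separators have density zero. So $\pi(x)\le1/B\le\eta$.

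\emph{Part} (b). By Lemma \ref{lem:count}, it suffices to find a list with $\mu>\log G$. We index it by polynomials $P\in\mathbb F_2[X]$ of degree less than $W$, and take $r=W$. Let $\alpha_P$ be the string of the $W$ coefficients of $P$, with the constant term last. Let $\beta_P$ be the string of its $W$ coefficients in powers of $1+X$, with the constant term first. These two expansions are related by the Pascal matrix, as in Faure's point sets \cite{Fau}.

We list the chosen polynomials in order of nondecreasing degree, with $0$ first. The pair attached to $P'$ and $P$ consists of the multiplicities of $X$ and of $1+X$ in $P-P'$. If $\deg P=j$, then all pairs from earlier polynomials satisfy $p+q\le j$. The polynomials
\begin{equation}\label{eq:flip}
P+X^p(1+X)^{j-p},\qquad0\le p\le j,
\end{equation}
have smaller degree than $P$ and give the pairs $(p,j-p)$. If all of them are in the list, then $P$ has $j+1$ corners.

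The polynomials $E_s=X^s(1+X)^{W-1-s}$, $0\le s<W$, form a basis, because their lowest terms have different degrees. Let $\|P\|$ be the number of nonzero coordinates of $P$ in this basis. Fix a large integer $C$, and define $\tau<1/2$ by
\[
\Bigl(\frac{1-\tau}\tau\Bigr)^{C+1}=\sqrt2 .
\]
For $W>C$ put $T=\lfloor\tau W\rfloor$ and $g(P)=\min\{C,W-1-\deg P\}$, with $g(0)=C$. Our list consists of all $P$ with
\[
\|P\|\le T+C\,g(P).
\]

Suppose that $P$ is in the list and $g=g(P)<C$, so that $j=\deg P=W-1-g$. Multiplying by $1=(X+(1+X))^g$ shows that $X^p(1+X)^{j-p}$ is a combination of $E_p,\ldots,E_{p+g}$. Passing from $P$ to any of the polynomials \eqref{eq:flip} therefore raises $\|P\|$ by at most $C$, and it raises $g$ by at least one. So all of these polynomials are in the list, and $P$ has more than $W-C$ corners.

We now bound the number of listed $P$ with $g(P)=C$. Write $S(y)=\sum_{i\le y}\binom Wi$, so that
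\[
S(T)\le G\le S(T+C^2).
\]
A nonzero element of the span of $E_0,\ldots,E_{C-1}$ is divisible by $(1+X)^{W-C}$, so its degree is at least $W-C$. The polynomials with $g(P)=C$ have degree less than $W-C$, so they lie in different cosets of this span. For a listed $P$ of this kind, each of the $2^C$ elements of its coset has at most $T+C^2+C$ nonzero coordinates. The fraction of the list with $g(P)=C$ is thus at most
\[
2^{-C}\,\frac{S(T+C^2+C)}{S(T)}.
\]

Let $W\to\infty$ with $C$ fixed. For $y=\tau W+O(1)$ we have $S(y)\sim\binom Wy\frac{1-\tau}{1-2\tau}$. The last bound therefore tends to
\[
2^{-C}\Bigl(\frac{1-\tau}\tau\Bigr)^{C^2+C}=2^{-C/2}.
\]
It follows that
\[
\mu\ge\bigl(1-2^{-C/2}-o(1)\bigr)W,\qquad\log G=\bigl(h(\tau)+o(1)\bigr)W .
\]
Since $1/2-\tau$ has order $1/C$, the difference $1-h(\tau)$ has order $1/C^2$. This exceeds $2^{-C/2}$ for large $C$. Fixing such a $C$ and taking $W$ large gives $\mu>\log G$. Theorem \ref{Th2} is proved.

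\section{Proof of Theorem \ref{Th3}}

The sequence consists of stages $r=2,3,\ldots$. In stage $r$ put $G=r^2$. First write the words
\[
0^G\,1^r\,0^j\,1\qquad(j=G-1,G-2,\ldots,1),
\]
and then the words
\[
0^i\,1^r\,0^G\,1\qquad(i=1,2,\ldots,G-1).
\]
The stage has length $(G-1)(3G+2r+2)$ and contains $2(G-1)(r+1)$ ones. For large $r$, its length is negligible compared with the total length of the earlier stages. Hence the letter $1$ has frequency zero.

Take $1\le i,q\le G-1$, and suppose that the learner has just read the prefix $v=0^i1^r0^q$ of the $i$th word of the second kind. The earlier stages contain no run of $r$ ones. The earlier words of the second kind have fewer than $i$ zeros before their run of $r$ ones. So the earlier occurrences of $v$ are exactly those in the words of the first kind with $j\ge q$. These are all preceded by $0$, while the present occurrence is preceded by $1$. Thus $v$ is the longest match.

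The most recent voter comes from the word with $j=q$, and it votes for $1$. The true letter is $0$. The learner therefore makes at least $(G-1)^2$ mistakes in stage $r$, which is a fraction tending to $1/3$ of the stage.

For the learner that follows its earliest voter, write the words of the first kind in increasing order of $j$. The earliest voter then comes from $j=q$, and the count is the same. Theorem \ref{Th3} is proved.

\end{document}
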